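\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\X}{\mathfrak X}
\newcommand{\R}{\mathbb R}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\mI}{\boldsymbol{I}}
\newcommand{\mK}{\boldsymbol{K}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Single-Round Proof of the Regret Bound\\ for Max-value Entropy Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-value Entropy Search (MES) is a widely used Bayesian optimization method, and Wang and Jegelka (2017) stated a simple regret bound for its one-sample version. We give a short, self-contained proof that bounds the regret of a single round: the first in which the sampled maximum exceeds the true maximum and the posterior variance is small. The original argument supports the bound only with a larger confidence parameter than the stated one, and we prove that version in full. For nondecreasing weights, a count of record values also gives the stated parameter whenever $T\ge 8+3\sqrt{\log(1/\delta)}$. For smaller $T$, we obtain it up to an additive $2$.
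\end{abstract}

\section{Introduction}

Bayesian optimization (BO) searches for the maximum of an expensive function by maintaining a posterior over it and querying where an acquisition function is largest. Max-value Entropy Search (MES) \citep{wang2017} scores a query by how much it reveals about the maximum value. With one sample of that value per round, MES chooses the same points as suitably tuned versions of probability of improvement (PI) \citep{kushner1964} and EST \citep{wang2016}.

\citet[Theorem 3.2]{wang2017} use this link to bound the simple regret. Their proof collects $T$ rounds in which the sample exceeds the true maximum, applies two lemmas on EST to each, adds up the regrets, bounds the sum by Cauchy--Schwarz and the information gain, and takes an average. \citet{takeno2022} pointed out that the proof has technical problems. One problem affects the constant in the theorem: the confidence parameter $\zeta_{t_i}$ of the $i$-th collected round is replaced by $\zeta_T$, although $t_i$ can be much larger than $T$. Renumbering the rounds does not repair this, because they are selected using the unknown function.

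Our starting point is that simple regret needs only one successful query. Fewer than $T$ rounds of the entire run can have large posterior variance, so one of the $T$ collected rounds has small variance. At that round, the bound follows from the definition of the query.

This note contributes (1) a proof that uses no regret lemma for EST, no sum of regrets and no Cauchy--Schwarz step; and (2) a one-paragraph count of record values that justifies the stated parameter $\zeta_T$. We fall short of the printed statement in one respect: for $\zeta_T$ itself we need the numerical condition \eqref{eq:cond} below. With the weights that Wang and Jegelka suggest, the condition holds for all $T\ge3$ and $\delta\ge e^{-T^4/2}$, and $\zeta_T+2$ works for all $T$ and $\delta$.

\section{Background}

We maximize a function $f$ on a compact set $\X\subset\R^d$. Round $t$ queries a point $\vx_t$ and returns $y_t=f(\vx_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. We write $\psi$ and $\Psi$ for the standard normal density and distribution function, and use the usual tail bounds $\Psi(-z)\le\frac12e^{-z^2/2}$ and $\Psi(-z)\le\psi(z)/z$ for $z>0$.

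\subsection{Gaussian Processes}

The function $f$ is drawn from a Gaussian process $GP(\mu,k)$ with $k\le1$. So that the maxima and ratios below are defined, we take the sample paths to be continuous and $k(\vx,\vx)>0$. Given the data $D_t$ of the first $t$ rounds, $f(\vx)$ is Gaussian with mean $\mu_t(\vx)$ and variance $\sigma_t^2(\vx)$. The variance depends only on the query locations, and adding locations cannot increase it \citep{rasmussen2006}. The maximum information gain is
\[
\rho_T=\max_{\boldsymbol a_1,\dots,\boldsymbol a_T\in\X}\ \tfrac12\log\det(\mI+\sigma^{-2}\mK),
\qquad \mK=[k(\boldsymbol a_i,\boldsymbol a_j)]_{i,j\le T}.
\]
Let $f_*=\max_{\vx\in\X}f(\vx)$. Its distribution function $F$ is continuous,\footnote{This is classical; see also \citet{tsirelson1975}. Cover $\X$ by finitely many compact sets $B_j$ such that $k(\cdot,\boldsymbol a_j)>0$ on $B_j$ for some $\boldsymbol a_j$. Write $f=h+\xi\,k(\cdot,\boldsymbol a_j)$, where $\xi=f(\boldsymbol a_j)/k(\boldsymbol a_j,\boldsymbol a_j)$ is Gaussian and independent of $h$. Then $\max_{B_j}f$ is strictly increasing in $\xi$, so it has no atom. Neither does $f_*$, which equals one of these maxima.} so $F(f_*)$ is uniform on $(0,1)$.

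\subsection{Evaluation Criterion}

The simple regret after $n$ rounds is $r_n=f_*-\max_{t\le n}f(\vx_t)$. Probabilities are taken jointly over $f$, the noise and the samples drawn by the algorithm.

\section{Max-value Entropy Search}

We study the algorithm in the theorem of \citet{wang2017}. In round $t$ it draws $y_*^t$ from $F$, independently of $f$, the noise and the other samples, and queries
\[
\vx_t\in\argmax_{\vx\in\X}g(\gamma_t(\vx)),\qquad
\gamma_t(\vx)=\frac{y_*^t-\mu_{t-1}(\vx)}{\sigma_{t-1}(\vx)},\qquad
g(u)=\frac{u\psi(u)}{2\Psi(u)}-\log\Psi(u).
\]
Ties are broken by a fixed measurable rule.

\subsection{Relation to PI and EST}

We need one property of this rule. Wang and Jegelka deduce it from the monotonicity of $g$, which they assert and we verify.

\begin{lem}\label{lem:min}
The query satisfies $\gamma_t(\vx_t)=\nu_t$, where $\nu_t=\min_{\vx\in\X}\gamma_t(\vx)$.
\end{lem}
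\begin{proof}
The function $g$ is strictly decreasing, since
\[
g'(u)=-\frac{\psi(u)}{2\Psi(u)^2}\Big[(1+u^2)\Psi(u)+u\psi(u)\Big]
=-\frac{\psi(u)}{2\Psi(u)^2}\int_{-\infty}^u(u-v)^2\psi(v)\,\mathrm dv<0.\qedhere
\]
\end{proof}

\subsection{Regret Bound}

Part (a) of the following theorem has the bound stated by \citet{wang2017}, and part (c) has the bound that their argument supports. The summands of $T'$ are numbers of rounds, in their proof as in ours, so we round them up. The proof is in Appendix~\ref{app:regret}.

\begin{thm}[Simple Regret Bound]\label{thm:main}
Let $\delta\in(0,1)$, let $T\ge1$ be an integer, and let the weights $\pi_i>0$ satisfy $\sum_{i=1}^T\pi_i^{-1}\le1$. Put
\[
w=F(f_*),\qquad
T'=\sum_{i=1}^T\Big\lceil\log_w\frac{\delta}{2\pi_i}\Big\rceil,\qquad
C=\frac{2}{\log(1+\sigma^{-2})},\qquad
\zeta_t=\Big(2\log\frac{\pi_t}{\delta}\Big)^{1/2}.
\]
Let $t^*$ maximize $\nu_t$ over the rounds $t\le T'$ with $y_*^t>f_*$. For each of the three choices of $\zeta$ below, with probability at least $1-\delta$, the round $t^*$ exists and
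\begin{equation}\label{eq:regret}
r_{T'}\le\sqrt{\frac{C\rho_T}{T}}\,(\nu_{t^*}+\zeta).
\end{equation}
\begin{enumerate}
\item[(a)] $\zeta=\zeta_T$, provided that
\begin{equation}\label{eq:cond}
\pi_T\zeta_T\ge T+8+3\log(1/\delta).
\end{equation}
\item[(b)] $\zeta=\zeta_T+2$, provided that $\pi_T\ge T$, as is always the case for nondecreasing weights.
\item[(c)] $\zeta=\max_{t\le T'}\zeta_t$, provided that $\pi_t>0$ is given for all $t$ and $\sum_{t\ge1}\pi_t^{-1}\le1$.
\end{enumerate}
\end{thm}

Condition \eqref{eq:cond} holds for all nondecreasing weights once $T\ge8+3\sqrt{\log(1/\delta)}$. For $\pi_i=\pi^2i^2/6$ it holds whenever $T\ge3$ and $\delta\ge e^{-T^4/2}$, which includes every $\delta\ge10^{-17}$. We check both claims after the proof. When \eqref{eq:cond} fails, we neither prove nor refute the bound with $\zeta=\zeta_T$, and we know of no valid proof of it.

\section{Conclusion}

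The regret bound for one-sample MES comes from a single round with a high sample and a small variance. The only delicate point is that this round depends on $f_*$. A union bound over time handles the dependence at the price of a larger confidence parameter. A union bound over record values gives the stated parameter under condition \eqref{eq:cond}.

\appendix

\section{Related work}

The theorem is due to \citet{wang2017}, and we keep their division of the run into $T$ blocks. Splitting the regret of a round at the posterior mean is the basic step in the analysis of EST \citep{wang2016}. The closest precedent for using one round is \citet{wang2018}, who bound the simple regret of GP-UCB and PI at the round of smallest variance. Their version of PI is given an upper bound on $f_*$, so the round they select does not involve a comparison with the unknown maximum.

Lemma~\ref{lem:wide} is a form of the elliptical potential count lemma; see \citet{flynn2024}. Its proof applies the information gain computation of \citet{srinivas2010} to a subsequence, as in \citet{cai2021}. That independent samples set only logarithmically many records is classical \citep{renyi1962}. We have not seen this fact used to analyze MES, as it is in Lemma~\ref{lem:record}.

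\citet{takeno2024} bound the expected regret of one-sample MES when the sample is drawn from the current posterior, on finite domains or under a smoothness assumption. That is a different theorem. It gives an explicit rate, whereas \eqref{eq:regret} contains the random quantity $\nu_{t^*}$.

\section{Regret bounds}\label{app:regret}

Write
\[
s=\sqrt{\frac{C\rho_T}{T}},\qquad
s_t=\sigma_{t-1}(\vx_t),\qquad
Z_t=\frac{\mu_{t-1}(\vx_t)-f(\vx_t)}{s_t},\qquad
U_t=1-F(y_*^t).
\]
The $U_t$ are independent and uniform on $(0,1)$, and independent of $f$ and the noise. The history $H_t=(D_{t-1},y_*^1,\dots,y_*^t)$ determines $\vx_t$, and the law of $f$ given $H_t$ is the usual posterior. Hence $Z_t$ is standard normal and independent of $H_t$.

Call round $t$ \emph{narrow} if $s_t\le s$, and \emph{wide} otherwise. Call it \emph{high} if $U_t<1-w$, which implies $y_*^t>f_*$. Let $\tau$ be the first round that is both high and narrow. We prove two lemmas and then the theorem.

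\begin{lem}\label{lem:wide}
At most $T-1$ rounds of the entire run are wide.
\end{lem}
\begin{proof}
Suppose that $T$ rounds are wide. Regard their queries as fixed points, in order, with kernel matrix $\mK$. Let $v_i$ be the variance of $f$ at the $i$-th point given noisy observations at only the first $i-1$ of these points. Omitting observations cannot decrease a variance, so $s^2<v_i\le1$. The determinant of a Gaussian covariance matrix is the product of the successive conditional variances, so $\det(\mK+\sigma^2\mI)=\prod_i(v_i+\sigma^2)$. By concavity, $\frac12\log(1+\sigma^{-2}v)\ge v/C$ for $v\in[0,1]$. We reach the contradiction
\[
\rho_T\ge\frac12\sum_{i=1}^T\log(1+\sigma^{-2}v_i)\ge\sum_{i=1}^T\frac{v_i}{C}>\frac{Ts^2}{C}=\rho_T.\qedhere
\]
\end{proof}

Almost surely there are infinitely many high rounds, so $\tau$ is finite. Since $\tau$ depends on $f_*$, the variable $Z_\tau$ need not be normal. But whatever $f_*$ is, the sample at $\tau$ sets a record among the narrow rounds, and records are both observable and rare.

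\begin{lem}\label{lem:record}
For every $z\in\R$ and integer $J\ge1$, $\ \Pr[Z_\tau>z]\le2^{-J}+(T-1+2J)\,\Psi(-z)$.
\end{lem}
\begin{proof}
Let $q_t$ be the smallest $U_j$ over the narrow rounds $j<t$, or $1$ if there are none. Call $t$ a \emph{record} if $U_t<q_t$ and $q_t>2^{-J}$. A record is \emph{big} if $U_t<q_t/2$, and \emph{small} otherwise. Each narrow big record more than halves $q_t$, so there are at most $J$ of them. By Lemma~\ref{lem:wide}, there are at most $T-1+J$ big records in all. Since $U_t$ is uniform and independent of $q_t$, round $t$ is as likely to be a small record as a big one. So the expected number of small records is at most $T-1+J$, and the expected number of narrow records is at most $T-1+2J$.

Except with probability $2^{-J}$, we have $1-w>2^{-J}$. In that case $\tau$ is a narrow record, because $U_\tau<1-w\le q_\tau$. Whether $t$ is a narrow record is determined by $H_t$, and is therefore independent of $Z_t$. Thus
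\[
\Pr[Z_\tau>z]\le2^{-J}+\sum_{t\ge1}\Pr[t\text{ is a narrow record}]\,\Psi(-z)
\le2^{-J}+(T-1+2J)\,\Psi(-z).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $f$, cut the first $T'$ rounds into $T$ blocks of lengths $n_i=\lceil\log_w\frac{\delta}{2\pi_i}\rceil$. Block $i$ has no high round with probability $w^{n_i}\le\delta/(2\pi_i)$. So with probability at least $1-\delta/2$, every block has one. Then $t^*$ exists, and $\tau\le T'$ by Lemma~\ref{lem:wide}. By Lemma~\ref{lem:min},
\begin{equation}\label{eq:one}
0\le r_{T'}\le y_*^\tau-f(\vx_\tau)=s_\tau(\nu_\tau+Z_\tau)\le s\,(\nu_{t^*}+Z_\tau).
\end{equation}
The last step uses $\nu_\tau+Z_\tau\ge0$, which the preceding steps show. It remains to check that $\Pr[Z_\tau>\zeta,\ \tau\le T']\le\delta/2$ in each case.

(a) Take $J=\lceil\log_2(10/\delta)\rceil$ and $N=T+8+3\log(1/\delta)$, so that $T-1+2J\le N$. Since $\psi(\zeta_T)\le0.4\,\delta/\pi_T$, Lemma~\ref{lem:record} and \eqref{eq:cond} give
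\[
\Pr[Z_\tau>\zeta_T]\le0.1\,\delta+0.4\,\delta\cdot\frac{N}{\pi_T\zeta_T}\le\frac\delta2.
\]

(b) For $z=\zeta_T+2$, the same computation has the denominator $\pi_T(\zeta_T+2)e^{2\zeta_T+2}$ in place of $\pi_T\zeta_T$. This is at least $14T(1+2\zeta_T^2)\ge14T+56\log(1/\delta)\ge N$.

(c) Here Lemma~\ref{lem:record} is not needed: $\Pr[Z_t>\zeta_t\text{ for some }t]\le\sum_t\delta/(2\pi_t)\le\delta/2$.
\end{proof}

\paragraph{The range of condition \eqref{eq:cond}.}
Put $\ell=\log(1/\delta)$. If $\pi_T\ge T\ge8+3\sqrt\ell$, then $\zeta_T^2\ge4+2\ell$, so $\zeta_T-1\ge\max(1,\sqrt\ell)$. Hence $T(\zeta_T-1)\ge8+3\ell$, which gives \eqref{eq:cond}.

Now let $\pi_T=\pi^2T^2/6$ and $T\ge3$. The left side of \eqref{eq:cond} is concave in $\ell$ and the right side is linear, so it suffices to check $\ell=0$ and $\ell=T^4/2$. In the first case $\pi_T\zeta_T\ge3T^2\ge T+8$. In the second, $\pi_T\zeta_T\ge1.64\,T^4\ge T+8+1.5\,T^4$.

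\paragraph{A horizon fixed in advance.}
Condition \eqref{eq:cond} enters only because $w$ is random. Suppose instead that we fix a number $w\in(0,1)$ and use it to define $T'$ and the high rounds. Then $H_t$ determines whether $\tau=t$, so $Z_\tau$ is exactly standard normal. The block argument is unchanged, and \eqref{eq:one} holds whenever $\tau\le T'$ and $F(f_*)\le w$. A single Gaussian tail bound then shows, for all $T$, $\delta$ and admissible weights, that with probability at least $1-\delta$ either $F(f_*)>w$, or \eqref{eq:regret} holds with $\zeta=\sqrt{2\log(1/\delta)}\le\zeta_T$.

\end{document}
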